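\documentclass{article}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\ELana}{\mathcal{EL}_{\bot}^{\textit{ana}}}
\newcommand{\ana}[4]{#1{\triangleright}#2\,{::}\,#3{\triangleright}#4}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\con}{\mathit{con}}
\newcommand{\mv}{\mathit{mv}}
\newcommand{\tp}{\mathit{tp}}
\newcommand{\val}{\mathit{val}}
\newcommand{\Sub}{\mathit{sub}}
\newcommand{\lo}{\mathit{low}}
\newcommand{\mi}{\mathit{mid}}
\newcommand{\hi}{\mathit{top}}

\title{Subsumption in the Description Logic for Analogical Reasoning\\ Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

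\begin{document}
\maketitle

\begin{abstract}
The description logic $\ELana$ was introduced by Schockaert, Ib\'a\~nez-Garc\'ia and Guti\'errez-Basulto to complete ontologies by analogy. They noted a \textsc{coNP} lower bound for concept subsumption and left the upper bound open. We show that subsumption is undecidable. It is $\Pi^0_1$-complete already for TBoxes that use only natural concept names, conjunction, one intra-domain role and analogy assertions. We then give three ways to regain decidability. Subsumption is \textsc{coNP}-complete for TBoxes without intra-domain roles. It is \textsc{ExpTime}-complete for TBoxes that consist only of inclusions between natural concepts, $\top$ and $\bot$. Finally, it is \textsc{ExpTime}-complete for arbitrary TBoxes if the semantics is strengthened by requiring the feature mappings of intra-domain roles to be monotone.
\end{abstract}

\section{Introduction}
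Gaps in an ontology can often be filled by looking at how it describes a parallel subject area. To give such inferences a model-theoretic basis, \citet{SIG21} proposed the logic $\ELana$. It describes concepts by sets of features, groups these features into domains, and reads a statement ``$A$ is to $B$ what $C$ is to $D$'' as a translation between domains.

\begin{example}[Transferring a rule]
An ontology about horses may contain $\textit{Foal}\sqsubseteq\exists\textit{raisedBy}.\textit{Mare}$. Since Foal is to Lamb what Mare is to Ewe, the inclusion $\textit{Lamb}\sqsubseteq\exists\textit{raisedBy}.\textit{Ewe}$ is a plausible addition. This step presumes that $\textit{raisedBy}$ behaves in the same way in both domains. In $\ELana$, roles of this kind are called intra-domain roles.
\end{example}

\noindent Whether reasoning in this logic can be automated has remained unclear. Subsumption in $\mathcal{EL}_\bot$ takes polynomial time \citep{BBL05}. For $\mathcal{EL}$ with natural and in-between concepts, \citet{IGS20} proved \textsc{coNP}-completeness under the feature-based semantics on which $\ELana$ builds. \citet{SIG21} noted the resulting \textsc{coNP} lower bound for $\ELana$. They posed the upper bound as an open problem, together with the question of how many features and domains a model needs.\footnote{The source file of their arXiv version contains a suppressed statement that subsumption is \textsc{coNP}-complete when all concepts are natural. The published paper does not make this claim. Theorem~\ref{thmMain} refutes it, while Theorem~\ref{thmDec} shows that it holds in the absence of intra-domain roles.} We know of no later progress on either question; see \citep{BGS22} for an overview of the surrounding line of work.

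The main aim of this paper is to settle this problem. We show that subsumption in $\ELana$ is undecidable, even with only natural concepts, a single role, and no use of $\top$, $\bot$ or in-between concepts (Section~\ref{secUndec}). The cause is that an intra-domain role acts monotonically on the concepts that can be defined in any one domain, but need not do so across analogous domains. This is enough to simulate a queue that may lose symbols. Boundedness is known to be undecidable for unreliable machines of this kind \citep{DFS98,Mayr03}, and since models have finitely many features, a subsumption query can detect it.

We then show that both analogy assertions and intra-domain roles are needed for undecidability over natural concepts, and that one extra semantic condition makes the whole logic decidable. In each case we determine the exact complexity (Section~\ref{secDec}). All proofs are given in the appendix.

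\section{Background}\label{secBack}
We recall $\ELana$ from \citep{SIG21}. Our proofs use only the definitions from that paper.

\smallskip
\noindent\textbf{Syntax.} Some concept names are designated as \emph{natural}, and some role names as \emph{intra-domain}. We call the other role names \emph{ordinary}. Concepts $C,D$ and \emph{natural concepts} $N,N'$ are given by
\begin{align*}
C,D &:= \top \mid \bot \mid A \mid C\sqcap D \mid \exists s.C \mid N &
N,N' &:= A' \mid N\sqcap N' \mid N\bowtie N' \mid \exists r.N
\end{align*}
where $A$ is a concept name, $A'$ a natural concept name, $s$ a role name and $r$ an intra-domain role name. The letter $r$ will always denote an intra-domain role. A \emph{TBox} is a finite set of inclusions $C\sqsubseteq D$ and \emph{analogy assertions} $\ana{C_1}{C_2}{D_1}{D_2}$ between natural concepts.

\smallskip
\noindent\textbf{Semantics.} Let $\F$ be a finite non-empty set of \emph{features}, partitioned into \emph{domains} $\F_1,\dots,\F_k$. Let $\mathcal{X}\subseteq 2^{\F}$ be a family of forbidden sets with $\F\in\mathcal{X}$. A set of features is \emph{consistent} if it includes no member of $\mathcal{X}$.

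\begin{definition}\label{defInt}
A \emph{domain constrained interpretation} consists of the above data, a classical interpretation $\I$, a mapping $\pi:\Delta^\I\to 2^{\F}$, an equivalence relation $\sim$ on $\{1,\dots,k\}$ and bijections $\sigma_{(i,j)}:\F_i\to\F_j$ for $i\sim j$, such that:
\begin{enumerate}
\item every set $\pi(d)$ is consistent;
\item every consistent set equals $\pi(d)$ for some $d$;
\item $\sigma_{(i,j)}^{-1}=\sigma_{(j,i)}$ and $\sigma_{(j,l)}\circ\sigma_{(i,j)}=\sigma_{(i,l)}$;
\item $\sigma_{(i,j)}$ maps consistent subsets of $\F_i$ to consistent sets;
\item $\{f,g\}\in\mathcal{X}$ whenever $f\in\F_i$, $g\in\F_j$, $i\sim j$ and $i\neq j$.
\end{enumerate}
\end{definition}

\noindent We write $[G]=\{d\in\Delta^\I\mid G\subseteq\pi(d)\}$ and $\varphi(C)=\bigcap\{\pi(d)\mid d\in C^\I\}$. Thus $\varphi(C)=\F$ if $C^\I$ is empty, and $\varphi(C)$ is consistent otherwise. If $C^\I=[G]$ with $G$ consistent, then $\varphi(C)=G$. The constructors of $\mathcal{EL}_\bot$ have their usual meaning, and $(N\bowtie N')^\I=[\varphi(N)\cap\varphi(N')]$. The relation $r^\I$ is constrained as follows.

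\begin{definition}\label{defRole}
A role $r$ is \emph{interpreted as an intra-domain relation} if there is a mapping $\kappa_r:2^{\F}\to 2^{\F}$ such that $(\exists r.C)^\I=[\kappa_r(\varphi(C))]$ for every concept $C$, and such that for all consistent $G$:
\begin{enumerate}
\item $\kappa_r(G)=\kappa_r(G\cap\F_1)\cup\dots\cup\kappa_r(G\cap\F_k)$;
\item if $G\subseteq\F_i$ then $\kappa_r(G)\subseteq\F_i$;
\item if $G\subseteq\F_i$ and $i\sim j$ then $\kappa_r(\sigma_{(i,j)}(G))=\sigma_{(i,j)}(\kappa_r(G))$;
\item if $\emptyset\neq G\subseteq\F_i$ then $\kappa_r(G)\neq\emptyset$.
\end{enumerate}
\end{definition}

\noindent Conditions 1 and 2 give $\kappa_r(G)\cap\F_i=\kappa_r(G\cap\F_i)$. If $k\geq 2$, Condition 2 also gives $\kappa_r(\emptyset)=\emptyset$.

Let $U$ be a set of pairs from $\sim$ with pairwise distinct first components, forming the set $\textit{src}(U)$, and pairwise distinct second components, forming $\textit{tgt}(U)$. The \emph{domain translation} $\sigma_U:\F\to\F$ acts as $\sigma_{(i,j)}$ on $\F_i$ for $(i,j)\in U$, and fixes all other features. Let $\delta(C)=\{i\mid\varphi(C)\cap\F_i\neq\emptyset\}$. The set $\mu(C,D)$ consists of the translations $\sigma_U$ with
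\begin{align}\label{eqMu}
\varphi(D)&=\sigma_U(\varphi(C)) & \textit{src}(U)&\subseteq\delta(C) & \textit{tgt}(U)\cap(\delta(C)\setminus\textit{src}(U))&=\emptyset
\end{align}
The assertion $\ana{C_1}{C_2}{D_1}{D_2}$ is satisfied if $\mu(C_1,C_2)\cap\mu(D_1,D_2)\neq\emptyset$.

A \emph{model} of a TBox $\T$ satisfies its inclusions and assertions, interprets every intra-domain role as an intra-domain relation, and has $A^\I=[\varphi(A)]$ for each natural concept name $A$ in $\T$. By induction, every natural concept $N$ over these names then has $N^\I=[\varphi(N)]$. Hence $C\sqsubseteq N$ is satisfied iff $\varphi(N)\subseteq\varphi(C)$.

\smallskip
\noindent\textbf{Subsumption.} The problem is to decide whether $\T\models C_0\sqsubseteq D_0$, i.e.\ whether all models of $\T$ satisfy this inclusion. A model that violates it is a \emph{countermodel}. We assume that $C_0$ and $D_0$ occur in $\T$, adding $C_0\sqsubseteq C_0$ and $D_0\sqsubseteq D_0$ if needed, so restrictions on the TBox also apply to the query. A TBox is \emph{natural} if each side of each inclusion is a natural concept, $\top$ or $\bot$.

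\section{Undecidability of Subsumption}\label{secUndec}
We first describe what analogy assertions say about features. We then use this to express systems of inequalities over finite lattices of sets, in which we finally encode a queue.

\subsection{The Content of a Concept}
The \emph{orbit} of $f\in\F_i$ is the set $\{\sigma_{(i,j)}(f)\mid j\sim i\}$. The orbits partition $\F$, and each contains one feature from every domain of one $\sim$-class. The \emph{content} $\con(G)$ of $G\subseteq\F$ is the set of orbits that meet $G$. We abbreviate $\con(\varphi(C))$ as $\con(C)$.

A pair of concepts $(C,D)$ is \emph{aligned} if both are empty, or if both are non-empty and $\con(C)=\con(D)$. Its set of \emph{moves} $\mv(C,D)$ is $\emptyset$ in the first case, and $\{(i,j)\in\delta(C)\times\delta(D)\mid i\sim j,\ i\neq j\}$ in the second.

\begin{proposition}\label{propContent}
The following hold in every domain constrained interpretation.
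\begin{enumerate}
\item If $G,G'$ are subsets of one consistent set, then $\con(G\cap G')=\con(G)\cap\con(G')$, and $G\subseteq G'$ iff $\con(G)\subseteq\con(G')$.
\item Let $r$ be interpreted as an intra-domain relation. If consistent sets $G,G'$ meet the same orbits of some $\sim$-class, then $\kappa_r(G)$ and $\kappa_r(G')$ meet the same orbits of that class.
\item $\ana{C_1}{C_2}{D_1}{D_2}$ is satisfied iff $(C_1,C_2)$ and $(D_1,D_2)$ are aligned and $\mv(C_1,C_2)=\mv(D_1,D_2)$.
\end{enumerate}
\end{proposition}

\noindent An intra-domain role thus induces one operation on contents, which all analogous domains share. Each domain, however, has its own family of definable contents.

\subsection{Sorted Systems}
The next definition isolates this situation.

\begin{definition}
A \emph{sorted system} has a finite set $I$ of sorts, a finite non-empty set $R$ of unary operators, and finitely many constants, each with a sort. The \emph{terms of sort $i$} are built from constants of sort $i$ using $\cup$ and the operators. The system specifies finitely many inequalities $s\leq t$ between terms, possibly of different sorts, and a \emph{goal} $d_1\leq d_2$ between two constants of the same sort.

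A \emph{solution} consists of:
\begin{enumerate}
\item a finite set $P$ and families $L_i\subseteq 2^P$ for $i\in I$, each containing $\emptyset$ and $P$ and closed under $\cup$ and $\cap$;
\item for each $\rho\in R$, a function $h_\rho$ on $\bigcup_i L_i$ whose restriction to each $L_i$ is a monotone map from $L_i$ to $L_i$;
\item a value in $L_i$ for each constant of sort $i$,
\end{enumerate}
such that all inequalities hold, reading $\rho$ as $h_\rho$ and $\leq$ as $\subseteq$. The system is \emph{valid} if every solution satisfies the goal.
\end{definition}

\noindent When a solution is fixed, we identify terms with their values. By a constant with two sorts we mean two constants, one of each sort, with inequalities in both directions.

\begin{example}\label{exSorts}
Let $c$ have sort 1 and $d$ sort 2. Then $c\leq d$ does not force $\rho(c)\leq\rho(d)$. Take $P=\{x,y,z\}$, $c=\{x\}$, $d=\{x,y\}$, $L_1=\{\emptyset,c,P\}$ and $L_2=\{\emptyset,d,P\}$, and let $h_\rho$ send $c$ and $P$ to $P$, and $d$ and $\emptyset$ to $\emptyset$. In contrast, any solution in which some $Y\in L_1\cap L_2$ has $c\subseteq Y\subseteq d$ satisfies $h_\rho(c)\subseteq h_\rho(Y)\subseteq h_\rho(d)$.
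\end{example}

\noindent To express $c\leq d$ in a TBox, we cannot copy both contents into one domain, since this would force $\rho(c)\leq\rho(d)$. Instead, we split $c$ into two parts and compare each part with $d$ in a separate domain. This leads to the following result.

\begin{proposition}\label{propSystems}
From a sorted system one can compute a TBox $\T$ and natural concept names $A,B$ such that the system is valid iff $\T\models A\sqsubseteq B$. All concepts in $\T$ are built from natural concept names using $\sqcap$ and $\exists r$, for a single intra-domain role $r$.
\end{proposition}

\subsection{Encoding a Queue}
A \emph{skipping automaton} has a finite set of states $Q$, a finite alphabet $\Sigma$ with two distinguished letters $\alpha\neq\beta$, an initial configuration $(q_0,w_0)\in Q\times\Sigma^*$, and finitely many transitions $(q,a,w,q')\in Q\times\Sigma\times\Sigma^*\times Q$. Such a transition allows the steps
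$$
(q,xau)\rightarrow(q',auw)\qquad\text{for all } x,u\in\Sigma^*
$$
That is, the automaton discards everything before some occurrence of $a$, and appends $w$. The next proposition adapts the technique behind the undecidability of boundedness for reset nets and lossy machines \citep{DFS98,Mayr03}, where a computation is restarted with more space whenever it runs out.

\begin{proposition}\label{propMachines}
From a deterministic Turing machine $M$ one can compute a skipping automaton such that:
\begin{enumerate}
\item[(a)] if $M$ visits finitely many cells on the blank tape, then finitely many configurations are reachable;
\item[(b)] otherwise, there are reachable configurations $(q_0,v)$ with arbitrarily many factors $\alpha\beta$ in $v$.
\end{enumerate}
\end{proposition}

\noindent We represent a queue $b_1\dots b_l$ by a chain $Y_1\subseteq\dots\subseteq Y_l$ with $Y_j\in L_0\cap L_{b_j}$, where $0$ is an additional sort. Operators map such chains to such chains. As Example~\ref{exSorts} suggests, a lower bound of sort $a$ is only guaranteed to remain a lower bound from the first letter $a$ onwards. This is how skipping arises.

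Formally, the system of a skipping automaton has the sorts $\Sigma\cup\{0\}$. Its operators are the transitions and one further symbol $\chi$. It has constants $m_{q,a}$ of sort $a$ and $e_q$ of sort $0$ for all $q\in Q$ and $a\in\Sigma$, a constant $e'$ of sort $\beta$, a constant $g$ with sorts $\alpha$ and $\beta$, and constants $d_1,d_2$ of sort $0$. For $w=b_1\dots b_l$, let $s\leq^w t$ abbreviate $s\leq c_1\leq\dots\leq c_l\leq t$, where $c_j$ is a fresh constant with sorts $0$ and $b_j$. For every $b\in\Sigma$ and every transition $\tau=(q,a,w,q')$, we include:
\begin{gather}
m_{q_0,b}\leq^{w_0}e_{q_0}\label{eqInit}\\
m_{q',b}\leq\tau(m_{q,a})\qquad\qquad \tau(e_q)\leq^w e_{q'}\label{eqStep}\\
e_{q_0}\leq e'\qquad\qquad d_1\leq\chi(m_{q_0,\alpha}\cup g)\qquad\qquad \chi(e'\cup g)\leq d_2\label{eqTest}
\end{gather}
The goal is $d_1\leq d_2$. Since $P$ is finite, a chain with enough factors $\alpha\beta$ contains a set from $L_\alpha\cap L_\beta$, and \eqref{eqTest} detects such a set.

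\begin{proposition}\label{propQueue}
If a skipping automaton has finitely many reachable configurations, then its system is not valid. If it has reachable configurations $(q_0,v)$ with arbitrarily many factors $\alpha\beta$ in $v$, then its system is valid.
\end{proposition}

\noindent Combining the last three propositions gives the lower bound in our main result.

\begin{theorem}\label{thmMain}
Concept subsumption w.r.t.\ $\ELana$ TBoxes is undecidable. For natural TBoxes it is $\Pi^0_1$-complete. It remains $\Pi^0_1$-complete if all concepts are built from natural concept names using $\sqcap$ and $\exists r$, for a single intra-domain role $r$.
\end{theorem}

\section{Regaining Decidability}\label{secDec}
We now consider restrictions of the syntax and of the semantics. A single characterisation of countermodels will give all our upper bounds.

\subsection{Alternative Semantics}
The reduction relies on $\kappa_r$ being monotone only on sets of features that some concept defines. It is therefore natural to ask for monotonicity throughout.

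\begin{definition}
A model is \emph{monotone} if each $\kappa_r$ can be chosen such that $\kappa_r(G)\subseteq\kappa_r(G')$ for all consistent sets $G\subseteq G'$. Under the \emph{monotone semantics}, only monotone models are considered.
\end{definition}

\noindent Since this only removes models, every entailment of the original semantics is retained.

\subsection{Certificates for Countermodels}
Fix $\T$ and $C_0\sqsubseteq D_0$. Let $\Sub$ consist of $\top$ and the subconcepts of $\T$, and let $n=|\Sub|$. We call $K\in\Sub$ \emph{determined} if it is natural or has the form $\exists r.C$. Such a concept has $K^\I=[\varphi(K)]$ in every model.

\paragraph{Outlines}
We first record which concepts are non-empty, and which concepts subsume them. Given $E\subseteq\Sub$ and $\tp:E\to 2^E$, a set $H\subseteq E$ is \emph{closed} if:
\begin{itemize}
\item $\top\in H$ and $\bot\notin H$, and a concept $C\sqcap D\in\Sub$ is in $H$ iff both $C$ and $D$ are;
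\item $C\in H$ implies $D\in H$, for each $C\sqsubseteq D$ in $\T$;
\item if $\exists s.C\in H$ with $s$ ordinary, then $C\in E$, and $H$ contains each $\exists s.D\in\Sub$ with $D\in\tp(C)$.
\end{itemize}
The intersection of a non-empty family of closed sets is closed. We call $(E,\tp)$ an \emph{outline} if:
\begin{itemize}
\item each $\tp(C)$ is closed and contains $C$, and we have $C_0\in E$ and $D_0\notin\tp(C_0)$;
\item a concept $N\bowtie N'\in\Sub$ is in $E$ iff $N$ or $N'$ is, and $\exists r.C\in E$ implies $C\in E$;
\item for each $\ana{C_1}{C_2}{D_1}{D_2}$ in $\T$, we have $C_1\in E$ iff $C_2\in E$, and $D_1\in E$ iff $D_2\in E$.
\end{itemize}
We write $E^+=E\cup\{\exists r.C\in\Sub\mid C\in E\}$.

\paragraph{Blocks}
Next, we describe a single $\sim$-class. A mapping $\lambda:E^+\to\{1,\dots,n\}$ says in which of its domains each concept lies, and a set of \emph{types} $\Omega\subseteq 2^{E^+}$ represents its orbits. For $K\in E^+$, put
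$$
c(K)=\{t\in\Omega\mid K\in t\}\qquad\qquad v(K)=\{\lambda(K)\}\times c(K)
$$
Let $m(K,K')=\{(\lambda(K),\lambda(K'))\}$ if $K,K'\in E$, $c(K)\neq\emptyset$ and $\lambda(K)\neq\lambda(K')$. Otherwise let $m(K,K')=\emptyset$.

\begin{definition}
The pair $(\lambda,\Omega)$ is a \emph{block} if the following hold.
\begin{enumerate}
\item[(B1)] $v(D)\subseteq v(C)$ for all $C\in E$ and $D\in\tp(C)$.
\item[(B2)] $v(N\bowtie N')=\bigcap\{v(K)\mid K\in\{N,N'\}\cap E\}$ for all $N\bowtie N'\in E$.
\item[(B3)] For all $C\in E$ and $f\in v(C)$, the set $\{D\in\tp(C)\mid f\notin v(D)\}$ has a closed subset that contains all of its determined members.
\item[(B4)] For each $\ana{C_1}{C_2}{D_1}{D_2}$ in $\T$, we have $c(C_1)=c(C_2)$ if $C_1\in E$, $c(D_1)=c(D_2)$ if $D_1\in E$, and $m(C_1,C_2)=m(D_1,D_2)$.
\item[(B5)] For all $\exists r.C\in E^+$ we have $\lambda(\exists r.C)=\lambda(C)$. If moreover $\exists r.D\in E$ and $c(C)\subseteq c(D)$, then $c(\exists r.C)\subseteq c(\exists r.D)$.
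\item[(B6)] For each $t\in\Omega$ and each $r$, some $t'\in\Omega$ contains all $\exists r.D\in E$ with $D\in t$.
\end{enumerate}
The block is \emph{strict} if $c(C)=\emptyset$ implies $c(\exists r.C)=\emptyset$, for all $\exists r.C\in E^+$.

A \emph{certificate} is an outline together with either a non-empty set of strict blocks, or a single block in which $\lambda$ is constantly $1$. It must be \emph{separating}: for each $C\in E$ and each determined $K\in E^+\setminus\tp(C)$, one of its blocks has $v(K)\not\subseteq v(C)$.
\end{definition}

\noindent The second kind of certificate accounts for models with one domain, where $\kappa_r(\emptyset)$ may be non-empty.

\begin{proposition}\label{propComplete}
A certificate exists in each of the following cases:
\begin{enumerate}
\item[(a)] there is a countermodel, and $\T$ contains no intra-domain roles;
\item[(b)] there is a countermodel, and $\T$ is natural and contains no analogy assertions;
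\item[(c)] there is a monotone countermodel.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{propSound}
If a certificate exists, then there is a finite monotone countermodel.
\end{proposition}

\subsection{Computational Complexity}
Certificates can be found by type elimination in the style of \citet{Pratt79}. Together with matching lower bounds, this gives the following result.

\begin{theorem}\label{thmDec}
Concept subsumption in $\ELana$ is:
\begin{enumerate}
\item[(a)] \textsc{coNP}-complete for TBoxes without intra-domain roles;
\item[(b)] \textsc{ExpTime}-complete for natural TBoxes without analogy assertions;
\item[(c)] \textsc{ExpTime}-complete for arbitrary TBoxes under the monotone semantics.
\end{enumerate}
In cases (a) and (b), the original and the monotone semantics give the same subsumptions.
\end{theorem}

\noindent A related contrast is known in algebraic logic, where the universal theory is \textsc{coNP}-complete for monotonic modal algebras and \textsc{ExpTime}-complete for normal ones \citep{SvA20}. Our mappings $\kappa_r$ need not preserve unions. The \textsc{ExpTime} lower bound comes instead from Condition 4 of Definition~\ref{defRole}, which forces features to have successors.

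\section{Conclusions}
We have shown that subsumption in $\ELana$ is undecidable, even for natural concepts and one intra-domain role. Without such roles, analogy assertions can be handled within \textsc{coNP}. If the mappings $\kappa_r$ are required to be monotone, the entire language can be handled in exponential time, so this variant is a suitable starting point for a reasoner.

Two questions remain for the original semantics when intra-domain roles are combined with non-natural concepts. We do not know whether subsumption is then still in $\Pi^0_1$, nor whether it is decidable in the absence of analogy assertions.

\appendix
\section{Proofs}

\subsection*{Proof of Proposition~\ref{propContent}}
By Condition 5 of Definition~\ref{defInt}, a consistent set meets at most one domain of each $\sim$-class. It thus contains at most one feature of each orbit, which gives the first claim.

For the second claim, if $k=1$ then $G=G'$. Let $k\geq 2$. Choose domains $\F_i$ and $\F_j$ of the class that contain the parts of $G$ and $G'$ in this class. Then $G'\cap\F_j=\sigma_{(i,j)}(G\cap\F_i)$. As $\kappa_r(\emptyset)=\emptyset$, the parts of $\kappa_r(G)$ and $\kappa_r(G')$ in the class are $\kappa_r(G\cap\F_i)$ and $\kappa_r(G'\cap\F_j)$. Now apply Condition 3 of Definition~\ref{defRole}.

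For the third claim, let $\sigma_U\in\mu(C,D)$. It preserves orbits. It is injective on $\varphi(C)$, because the targets are distinct and because of the last condition in \eqref{eqMu}. Hence $\con(C)=\con(D)$, and $\varphi(C)=\F$ iff $\varphi(D)=\F$. So $(C,D)$ is aligned. We now describe $\mu(C,D)$ for an aligned pair.
\begin{itemize}
\item If both concepts are empty, then $\mu(C,D)$ contains the identity, and all its members are injective on $\F$.
\item If both are non-empty, each $i\in\delta(C)$ has exactly one $j\in\delta(D)$ with $j\sim i$, and any member of $\mu(C,D)$ must send $\F_i$ to $\F_j$. Since $\sigma_{(i,i)}$ is the identity, the only candidate is $\sigma_{\mv(C,D)}$, and this does satisfy \eqref{eqMu}. It is injective on $\F$ only if $\mv(C,D)=\emptyset$, since a move $(i,j)$ makes it map both $\F_i$ and $\F_j$ onto $\F_j$.
\end{itemize}
Different sets of moves give different translations, so the claim follows.

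\subsection*{Proof of Proposition~\ref{propSystems}}
Let $J=I\times\{0,1,2\}$. Every concept name of $\T$ is natural and has a \emph{location} in $J$. For $j\in J$ and $\rho\in R$ there are names $O_j$ and $S_{\rho,j}$ with location $j$. For each constant $c$ of sort $i$ there is a name $A_c$ with location $(i,0)$. A term $t$ of sort $i$ is translated to a concept $N_t$ with location $(i,0)$:
\begin{align*}
N_c&=A_c & N_{s\cup t}&=N_s\sqcap N_t & N_{\rho(t)}&=\exists r.(S_{\rho,(i,0)}\sqcap N_t)
\end{align*}
If $N$ and $N'$ have locations $j$ and $j'$, we write $N\approx N'$ for the assertion $\ana{N}{N'}{O_j}{O_{j'}}$. The TBox contains:
\begin{enumerate}
\item[(T1)] $O_j\sqsubseteq\exists r.O_j$, and $O_j\sqsubseteq X$ for each name $X$ with location $j$;
\item[(T2)] $S_{\rho,j}\approx S_{\rho,j'}$ for all $\rho,j,j'$;
\item[(T3)] for each inequality $s\leq t$, with $s$ of sort $a$ and $t$ of sort $b$, and for $e=1,2$:
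\begin{align*}
Z_1\sqcap Z_2&\sqsubseteq N_s & Z_e&\approx Z'_e & N_t&\approx Z''_e & Z''_e&\sqsubseteq Z'_e
\end{align*}
where $Z_e$ is a fresh name with location $(a,0)$, and $Z'_e,Z''_e$ are fresh names with location $(b,e)$;
\item[(T4)] $A_{d_2}\sqsubseteq\exists r.\exists r.O_j$, where $j$ is the location of $A_{d_2}$.
\end{enumerate}
The query is $A_{d_2}\sqsubseteq A_{d_1}$. We prove the two directions as separate lemmas.

\begin{lemma}
If there is a countermodel, then some solution violates the goal.
\end{lemma}
\begin{proof}
In a countermodel $A_{d_2}$ is non-empty, so some $O_j$ is non-empty by (T4). By (T2) and Proposition~\ref{propContent}, all $O_j$ are non-empty and have the same content $P$. Moreover, $\con(S_{\rho,j})$ does not depend on $j$.

A \emph{$j$-concept} is a natural concept $N$ over the names of $\T$ with $O_j^\I\subseteq N^\I$. By (T1), the $j$-concepts include the names with location $j$, and they are closed under $\sqcap$, $\bowtie$ and $\exists r$. Their feature sets are subsets of the consistent set $\varphi(O_j)$. For $j$-concepts, $\sqcap$ and $\bowtie$ therefore act on contents as $\cup$ and $\cap$, and $N'\sqsubseteq N$ holds iff $\con(N)\subseteq\con(N')$.

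Let $L_i$ consist of $\emptyset$ and the contents of all $(i,0)$-concepts. For $X\in L_i$, choose an $(i,0)$-concept $N$ with $\con(N)=X\cup\con(S_{\rho,(i,0)})$, and put $h_\rho(X)=\con(\exists r.N)\in L_i$. As $\exists r.N$ is non-empty, its feature set is $\kappa_r(\varphi(N))$. By Proposition~\ref{propContent}, $h_\rho(X)$ thus depends on neither $i$ nor $N$. The map $h_\rho$ is monotone on $L_i$, because $N'\sqsubseteq N$ implies $\exists r.N'\sqsubseteq\exists r.N$.

Give each constant $c$ the value $\con(A_c)$. Every term $t$ then has the value $\con(N_t)$. For an inequality $s\leq t$, (T3) yields
$$
\con(N_s)\subseteq\con(Z_1)\cup\con(Z_2)=\con(Z'_1)\cup\con(Z'_2)\subseteq\con(Z''_1)\cup\con(Z''_2)=\con(N_t)
$$
Finally, $A_{d_1}$ and $A_{d_2}$ have the same location and the query fails, so $d_1\not\subseteq d_2$.
\end{proof}

\begin{lemma}
If some solution violates the goal, then there is a countermodel.
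\end{lemma}
\begin{proof}
Let $P^*$ be the disjoint union of $P\times\{1,2\}$, $R$ and $\{z\}$. For $X_1,X_2\subseteq P$ and $R'\subseteq R$, write
$$
\langle X_1,X_2,R'\rangle=(X_1\times\{1\})\cup(X_2\times\{2\})\cup R'\cup\{z\}
$$
For $j\in J$, let $L^*_j$ be the family of all such sets which satisfy:
\begin{align*}
&X_1,X_2\in L_i &&\text{if } j=(i,0)\\
&X_2\in L_i\text{ and }X_2\subseteq X_1 &&\text{if } j=(i,1)\\
&X_1\in L_i\text{ and }X_1\subseteq X_2 &&\text{if } j=(i,2)
\end{align*}
Each $L^*_j$ contains $P^*$ and is closed under $\cup$ and $\cap$. In all three cases $X_1\cap X_2\in L_i$. On $\bigcup_j L^*_j$ we can thus define
$$
h(\langle X_1,X_2,R'\rangle)=\langle Y,Y,\emptyset\rangle\qquad\text{where } Y=\bigcup_{\rho\in R'}h_\rho(X_1\cap X_2)
$$
This maps each $L^*_j$ monotonically into itself. Let $h$ fix all other subsets of $P^*$, including $\emptyset$.

\smallskip\noindent\emph{The interpretation.}
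The domains are the sets $\{j\}\times P^*$ for $j\in J$. They are all analogous, with $\sigma_{(j,j')}(j,p)=(j',p)$. A set of features is forbidden iff it is not contained in one domain. The individuals are the consistent sets, and $\pi$ is the identity. This satisfies Definition~\ref{defInt}. Put $\kappa_r(\{j\}\times X)=\{j\}\times h(X)$, and $\kappa_r(G)=\F$ for inconsistent $G$. Conditions 1--4 of Definition~\ref{defRole} hold, the last one because of $z$. Let
$$
\mathcal{L}=\{\emptyset\}\cup\{\{j\}\times X\mid j\in J,\ X\in L^*_j\}\qquad\qquad r^\I=\{(G,G')\mid G'\in\mathcal{L},\ \kappa_r(G')\subseteq G\}
$$
The mapping $\kappa_r$ sends $\mathcal{L}$ monotonically into itself. For $G\in\mathcal{L}$, the individuals with an $r$-successor in $[G]$ are therefore exactly those in $[\kappa_r(G)]$.

A name with location $j$ is interpreted as $[\{j\}\times X]$, for the following set $X\in L^*_j$, where $s\leq t$ is the inequality for which $Z_e,Z'_e,Z''_e$ were introduced:
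\begin{align*}
O_j&: P^* & S_{\rho,j}&:\langle\emptyset,\emptyset,\{\rho\}\rangle & A_c&:\langle c,c,\emptyset\rangle\\
Z_1,Z'_1&:\langle s,\emptyset,\emptyset\rangle & Z_2,Z'_2&:\langle\emptyset,s,\emptyset\rangle & Z''_1,Z''_2&:\langle t,t,\emptyset\rangle
\end{align*}
All other concept names and all ordinary roles are empty. All other intra-domain roles are the identity relation, with the identity as their feature mapping.

The family $\mathcal{L}$ is closed under intersections, consistent unions and $\kappa_r$. By induction, every concept of the language is thus empty or has extension $[G]$ for some $G\in\mathcal{L}$. It follows that all intra-domain roles are interpreted as intra-domain relations.

\smallskip\noindent\emph{The axioms.}
By induction, a term $t$ of sort $i$ has $\varphi(N_t)=\{(i,0)\}\times\langle t,t,\emptyset\rangle$. The inclusions in (T1) and (T3) follow directly. In each assertion $N\approx N'$, with locations $j$ and $j'$, both pairs are aligned and have non-empty content. Their sets of moves are both $\{(j,j')\}$, or both empty if $j=j'$, so the assertion holds by Proposition~\ref{propContent}. Next, (T4) holds because $h(h(P^*))=\langle\emptyset,\emptyset,\emptyset\rangle$. The query fails because $d_1\not\subseteq d_2$.
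\end{proof}

\subsection*{Proof of Proposition~\ref{propMachines}}
We take the tape of $M$ to be one-way infinite. Configurations that fit in $l$ cells are written as words of length $l$ over an alphabet $\Gamma$, with blank symbol $\square$. Consider three relations between non-empty words $x,y$ of equal length:
\begin{description}
\item[Init] $y$ is the initial configuration, and $x$ is arbitrary;
\item[Step] $x$ is a configuration and $y$ is its successor;
\item[Full] $x=y$ is a configuration with the head on the last cell.
\end{description}
Each is recognised by a finite automaton over $\Gamma\times\Gamma$. Take these automata to be disjoint, with initial states $q_I$, $q_S$ and $q_F$.

We first build a queue machine over $\Gamma\cup\{\#\}$, in which a transition $(q,a,w,q')$ leads from $(q,au)$ to $(q',uw)$. It starts in $(q_I,\square\#)$ and has the following transitions:
\begin{itemize}
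\item $(q,a,b,q')$, whenever one of the three automata can move from $q$ to $q'$ on $(a,b)$;
\item $(q,\#,\#,q_S)$ and $(q,\#,\#,q_F)$, for each final state $q$ of Init or Step;
\item the \emph{growth} transitions $(q,\#,\square\#,q_I)$, for each final state $q$ of Full.
\end{itemize}
In a \emph{lossy run}, the first letter of the queue may in addition be deleted at any time.

Without losses, a growth transition can be reached from $(q_I,x\#)$, with $x\in\Gamma^+$, iff $M$ visits cell $|x|$. It then leads to some $(q_I,x'\#)$ with $|x'|=|x|+1$. So if $M$ visits all cells, arbitrarily long queues are reached in state $q_I$ without losses.

Suppose instead that $M$ never visits cell $l$. Cut a lossy run into phases after each growth transition. The queue never contains two symbols $\#$, so each phase starts in some $(q_I,x\#)$ with $x\in\Gamma^+$. Only growth transitions lengthen the queue. We claim that $|x|\leq l$ at the start of every phase. If $|x|<l$, or if $|x|=l$ and the phase contains a loss, then the bound holds for the next phase. If $|x|=l$ and there is no loss, then there is no next phase. Hence lossy runs have queues of length at most $l+1$.

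We now pass to a skipping automaton. Let $\alpha,\beta$ be new letters, and let $\overline{w}$ arise from $w$ by replacing each letter $b$ with $b\alpha\beta$. The initial configuration is $(q_I,\alpha\beta\,\overline{\square\#})$. Each transition $\tau=(q,a,w,q')$ is replaced by $(q,a,\overline{w},q_\tau)$ and $(q_\tau,\alpha,\varepsilon,q')$, with $q_\tau$ a new state. From $(q,\alpha\beta\,\overline{v})$, these two transitions lead exactly to the configurations $(q',\alpha\beta\,\overline{v'})$ such that $v=xau$ and $v'$ is a suffix of $uw$, for some $x$ and $u$. Thus every run without losses is simulated, which gives (b). Conversely, each such pair of steps corresponds to part of a lossy run, which gives (a).

\subsection*{Proof of Proposition~\ref{propQueue}}
We begin with the second statement.

\begin{lemma}\label{lemChain}
In every solution, for each reachable $(q,b_1\dots b_l)$ and each $b\in\Sigma$, there are sets $Y_j\in L_0\cap L_{b_j}$ with $m_{q,b}\subseteq Y_1\subseteq\dots\subseteq Y_l\subseteq e_q$.
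\end{lemma}
\begin{proof}
For the initial configuration this is \eqref{eqInit}. Consider a step from $(q,xau)$ using $\tau=(q,a,w,q')$. Take the chain that starts in $m_{q,a}$ and delete the sets for $x$. In the remaining chain, the first inclusion is between members of $L_a$, and all others are between members of $L_0$. Applying $h_\tau$ thus gives a chain for $au$ from $h_\tau(m_{q,a})$ to $h_\tau(e_q)$. By \eqref{eqStep}, we obtain a chain for $auw$ from $m_{q',b}$ to $e_{q'}$.
\end{proof}

\noindent Given a solution, apply the lemma with $b=\alpha$ to a reachable $(q_0,v)$ with more than $|P|$ factors $\alpha\beta$. At most $|P|$ inclusions in the chain are strict, so some $Y\in L_\alpha\cap L_\beta$ has $m_{q_0,\alpha}\subseteq Y\subseteq e'$. Using monotonicity first on $L_\alpha$ and then on $L_\beta$, we get
$$
d_1\subseteq h_\chi(m_{q_0,\alpha}\cup g)\subseteq h_\chi(Y\cup g)\subseteq h_\chi(e'\cup g)\subseteq d_2
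$$

For the first statement, suppose that finitely many configurations are reachable. We construct a solution that violates the goal.

\smallskip\noindent\emph{A partial order.}
Let $V_q$ be the set of all suffixes of words $v$ such that $(q,v)$ is reachable. Let $\ell$ bound the lengths of all reachable queues and of all words in transitions. The finite set $\Pi$ has the following elements, for $q\in Q$, each with one or two sorts:
\begin{itemize}
\item $\lo(q,a)$ and $\mi(q,a)$ for $a\in\Sigma$, with sort $a$;
\item $(q,v)$ for $v\in\Sigma^*$ with $|v|\leq\ell$, with sort $0$ and, if $v\neq\varepsilon$, also the first letter of $v$;
\item $\hi(q)$, with sort $\beta$;
\item one further element $\gamma$, with sorts $\alpha$ and $\beta$.
\end{itemize}
Only $\gamma$ has both of the sorts $\alpha$ and $\beta$. The strict order consists of the following pairs:
\begin{itemize}
\item $\lo(q,a)<\mi(q,b)$ for all $a,b$;
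\item $\lo(q,a)<(q,v)$ and $\mi(q,a)<(q,v)$ for all $a$ and all $v\in V_q$;
\item $(q,v)<(q,v')$ if $v'$ is a proper suffix of $v$;
\item $x<\hi(q)$ for every other element $x$ with state $q$.
\end{itemize}
This is transitive because $V_q$ is closed under suffixes. The element $\gamma$ is incomparable to all others.

For a transition $\tau=(q,a,w,q')$, define a partial map $p_\tau$ on $\Pi$. It sends $\lo(q,a)$ and $\mi(q,a)$ to $\mi(q',a)$, and $\hi(q)$ to $\hi(q')$. It sends $(q,v)$ to $(q',vw)$ if $v$ is a suffix of some word $au\in V_q$. In that case $(q',auw)$ is reachable, so $vw\in V_{q'}$. Elsewhere $p_\tau$ is undefined. Whenever $p_\tau(x)$ is defined, it has all the sorts of $x$.

\begin{lemma}\label{lemPartial}
If $x\leq y$ have a common sort and $p_\tau(x)$ is defined, then $p_\tau(y)$ is defined and $p_\tau(x)\leq p_\tau(y)$.
\end{lemma}
\begin{proof}
This is clear if $y=\hi(q)$, so assume otherwise. If $x=(q,v)$, then $y=(q,v')$ for a suffix $v'$ of $v$, and the claim follows. If $x$ is $\lo(q,a)$ or $\mi(q,a)$, then $y$ has sort $a$. Either $y$ is one of these two elements, and the images agree, or $y=(q,au)$ with $au\in V_q$. In the latter case $auw\in V_{q'}$, so $\mi(q',a)<(q',auw)$.
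\end{proof}

\smallskip\noindent\emph{The lattices.}
We use the standard representation of the free distributive lattice over a partial order. Let $P$ be the set of all upward closed subsets of $\Pi$, and let $\widehat{x}=\{V\in P\mid x\in V\}$. Then $x\leq y$ implies $\widehat{x}\subseteq\widehat{y}$. Let $L_i$ be generated under $\cup$ and $\cap$ by $\emptyset$, $P$ and the sets $\widehat{x}$ with $x$ of sort $i$. For $W\subseteq P$, let $\min W$ be the set of its $\subseteq$-minimal members. For $V\in P$, let $\min V$ be the set of its $\leq$-minimal elements.

\begin{lemma}\label{lemSupport}
If $W\in L_i$, $V\in\min W$ and $x\in\min V$, then $x$ has sort $i$.
\end{lemma}
\begin{proof}
By distributivity, $W$ is a union of sets $\bigcap_{y\in B}\widehat{y}$, where each $B$ consists of elements of sort $i$. The least member of such a set is the upward closure of $B$. So $V$ is the upward closure of one of the sets $B$, and $x\in B$.
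\end{proof}

\smallskip\noindent\emph{The operators.}
For a transition $\tau$, put
$$
h_\tau(W)=\bigcup_{V\in\min W}\ \bigcap_{x\in\min V}\widehat{p_\tau(x)}
$$
Here $\widehat{p_\tau(x)}=\emptyset$ if $p_\tau(x)$ is undefined, and an empty intersection is $P$. In particular $h_\tau(\widehat{x})=\widehat{p_\tau(x)}$. By Lemma~\ref{lemSupport}, $h_\tau$ maps each $L_i$ into itself. To see that it is monotone there, let $W\subseteq W'$ be in $L_i$ and let $V\in\min W$. Choose $V'\in\min W'$ with $V'\subseteq V$. Each $y\in\min V'$ lies above some $x\in\min V$. Both have sort $i$, so $\widehat{p_\tau(x)}\subseteq\widehat{p_\tau(y)}$ by Lemma~\ref{lemPartial}. The intersection for $V$ is thus contained in that for $V'$, and $h_\tau(W)\subseteq h_\tau(W')$.

Call $W_0\subseteq\dots\subseteq W_l$ a \emph{linked chain} if any two consecutive members lie in a common $L_i$. Let
$$
W^-=\widehat{\lo(q_0,\alpha)}\cup\widehat{\gamma}\in L_\alpha\qquad\qquad W^+=\widehat{\hi(q_0)}\cup\widehat{\gamma}\in L_\beta
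$$
Put $h_\chi(W)=P$ if there is a linked chain from $W^-$ to $W$, and $h_\chi(W)=\emptyset$ otherwise. This maps each $L_i$ monotonically into itself, and $h_\chi(W^-)=P$.

\begin{lemma}\label{lemTest}
We have $h_\chi(W^+)=\emptyset$.
\end{lemma}
\begin{proof}
Suppose there is a linked chain from $W^-$ to $W^+$. Each member $W$ has $\{\gamma\}\in W$ and $\emptyset\notin W$, so $\{\gamma\}\in\min W$. By Lemma~\ref{lemSupport}, $W$ can only belong to $L_i$ for $i\in\{\alpha,\beta\}$. The first member $W$ that belongs to $L_\beta$ therefore also belongs to $L_\alpha$. By Lemma~\ref{lemSupport} again, $\min V\subseteq\{\gamma\}$ for all $V\in\min W$, so $W=\widehat{\gamma}$. But the upward closure of $\lo(q_0,\alpha)$ belongs to $W^-\subseteq W$ and does not contain $\gamma$.
\end{proof}

\smallskip\noindent\emph{The constants.}
Let $m_{q,a}$, $e_q$, $e'$ and $g$ have the values $\widehat{x}$ for $x=\lo(q,a)$, $(q,\varepsilon)$, $\hi(q_0)$ and $\gamma$, respectively. In an abbreviation $s\leq^{b_1\dots b_l}e_q$, the constant $c_j$ has the value $\widehat{x}$ for $x=(q,b_j\dots b_l)$. Finally, let $d_1=P$ and $d_2=\emptyset$.

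Then \eqref{eqInit} holds because $w_0\in V_{q_0}$. The first part of \eqref{eqStep} holds because $\lo(q',b)<\mi(q',a)$. The second holds because $p_\tau(q,\varepsilon)$ is either $(q',w)$ or undefined. Lastly, \eqref{eqTest} follows from $(q_0,\varepsilon)<\hi(q_0)$, $h_\chi(W^-)=P$ and Lemma~\ref{lemTest}. We thus have a solution, and it violates the goal.

\subsection*{Proof of Theorem~\ref{thmMain}}
It is $\Pi^0_1$-hard to decide whether a Turing machine visits infinitely many cells on the blank tape. Indeed, any machine can be modified to mark a new cell for each simulated step, after which this property expresses non-halting. By Propositions~\ref{propMachines}, \ref{propQueue} and~\ref{propSystems}, this problem reduces to subsumption for TBoxes of the stated form.

It remains to show that non-subsumption is recursively enumerable for natural TBoxes. Take a countermodel. Make all ordinary roles and all concept names outside $\T$ empty, and interpret all intra-domain roles outside $\T$ as the identity. By induction, every concept now has the same extension as a concept over the names of $\T$, and this extension has the form $[G]$. We therefore still have a countermodel.

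Next, identify individuals with the same value under $\pi$, taking the images of all concept names and roles. Since all extensions are unions of the identified classes, induction shows that each concept is still interpreted as $[G]$ for the same $G$. We obtain a countermodel with at most $2^{|\F|}$ individuals.

Such finite structures can be enumerated, together with the mappings $\kappa_r$ for the roles in $\T$. It is decidable whether one of them is a countermodel. In particular, the quantification over all concepts in Definition~\ref{defRole} can be checked: the finitely many extensions of natural concepts, and then of all concepts, are computed by closing under the constructors.

\subsection*{Proof of Proposition~\ref{propComplete}}
Fix the countermodel. In case (b) we first replace $\sim$ by equality, which gives a countermodel again. Let $E$ be the set of non-empty concepts in $\Sub$, and let $\tp(C)=\{D\in\Sub\mid C^\I\subseteq D^\I\}$. For each individual $d$, the set $H_d=\{D\in\Sub\mid d\in D^\I\}$ is closed, and hence so is $\tp(C)=\bigcap_{d\in C^\I}H_d$. Using Proposition~\ref{propContent} for the analogy assertions, we see that $(E,\tp)$ is an outline.

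Let $\val(K)=\varphi(K)$ for $K\in E$, and $\val(\exists r.C)=\kappa_r(\varphi(C))$ for $\exists r.C\in E^+$. These agree when both apply. Each determined $K\in E^+$ has $K^\I=[\val(K)]$. If $k\geq 2$, then $\val(\exists r.C)$ meets exactly the same domains as $\val(C)$, by Definition~\ref{defRole}. In all cases, each $\val(K)$ thus meets at most one domain of each $\sim$-class.

We build one block for each class. Number the domains of the class that meet some $\val(K)$ as $1,2,\dots$; there are at most $n$ of them. Let $\lambda(K)$ be the number of the domain that $\val(K)$ meets, or $1$ if there is none. Let $\Omega$ consist of the types $t_o=\{K\in E^+\mid \val(K)\cap o\neq\emptyset\}$, for the orbits $o$ of the class. If $f$ is the feature of $o$ in the domain numbered $j$, then
\begin{align}\label{eqCorr}
(j,t_o)\in v(K)\quad\text{iff}\quad f\in\val(K)
\end{align}
and every element of $v(K)$ arises in this way. This gives (B1) and (B2), while (B4) follows from Proposition~\ref{propContent}. It also gives separation, because a determined $K\in E^+$ with $\val(K)\subseteq\val(C)$ belongs to $\tp(C)$.

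For (B3), let $f\in\varphi(C)$ correspond to the given element of $v(C)$ under \eqref{eqCorr}, and choose $d$ with $\pi(d)=\varphi(C)\setminus\{f\}$. The closed set $H_d\cap\tp(C)$ contains only concepts $D$ with $f\notin\varphi(D)$, and it contains all determined $D\in\tp(C)$ with this property.

If $k\geq 2$, the remark on domains above shows that $\lambda(\exists r.C)=\lambda(C)$ and that the strictness condition holds. If $k=1$, there is one class and $\lambda$ is constantly $1$. It remains to check the implication in (B5), and (B6). For (B6), let $t=t_o$ and $\mathcal{D}=\{D\in t\mid\exists r.D\in E\}$. We may assume $\mathcal{D}\neq\emptyset$, as otherwise $t'=t$ will do.
\begin{itemize}
\item In case (a) there is nothing to check.
\item In case (b) the class is one domain $\F_i$, and all concepts in the scope of $\exists r$ are natural. Suppose $N$ is a natural concept over the names of $\T$, $\exists r.D\in E$ and $\varphi(N)\subseteq\varphi(D)$. Then $D\sqsubseteq N$ holds, hence so does $\exists r.D\sqsubseteq\exists r.N$, and thus $\kappa_r(\varphi(N))\subseteq\val(\exists r.D)$. For (B5), apply this to $N=C\bowtie D$. The sets $\varphi(N)$ and $\varphi(C)$ agree on $\F_i$, and so do their images under $\kappa_r$. For (B6), let $N$ combine all members of $\mathcal{D}$ using $\bowtie$. Then $\varphi(N)$ meets $\F_i$, hence so does $\kappa_r(\varphi(N))$, and any feature in $\kappa_r(\varphi(N))\cap\F_i$ provides $t'$.
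\item In case (c), fix a domain $\F_i$ of the class. For $C\in E$, let $G_C\subseteq\F_i$ meet the same orbits of the class as $\varphi(C)$. It is consistent by Condition 4 of Definition~\ref{defInt}. By Proposition~\ref{propContent}, $\kappa_r(G_C)$ meets the same orbits of the class as $\kappa_r(\varphi(C))$. If $c(C)\subseteq c(D)$ then $G_C\subseteq G_D$, so (B5) follows from monotonicity. For (B6), let $f$ be the feature in $o\cap\F_i$. It lies in $G_D$ for all $D\in\mathcal{D}$. Hence $\kappa_r(\{f\})$ is a non-empty subset of all these sets $\kappa_r(G_D)$, and any of its features provides $t'$.
\end{itemize}

\subsection*{Proof of Proposition~\ref{propSound}}
We refer to the two kinds of certificate as the \emph{strict case} and the \emph{single case}.

\smallskip\noindent\emph{Features.}
In the strict case, take two disjoint copies of every block $(\lambda,\Omega)$. Each copy contributes one $\sim$-class, with the domains $\{j\}\times(\Omega\cup\{*\})$ for $1\leq j\leq n$. The bijections change the first coordinate. In the single case there is just the domain $\{1\}\times(\Omega\cup\{*\})$. For $K\in E^+$, let $\val(K)$ be the disjoint union of the sets $v(K)$ over all classes.

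A set of features is consistent if it is contained in $\val(C)$ for some $C\in E$ or, in the strict case, if it is contained in one domain. All other sets are forbidden. These include $\F$, since $*$ occurs in no $\val(C)$. Conditions 3--5 of Definition~\ref{defInt} hold.

\smallskip\noindent\emph{Individuals.}
Let $\Delta^\I$ be the set of pairs $(G,H)$, with $G$ consistent and $H$ closed, such that:
\begin{itemize}
\item $\val(D)\subseteq G$ for all $D\in H$;
\item every determined $K\in E^+$ with $\val(K)\subseteq G$ belongs to $H$.
\end{itemize}
Let $\pi(G,H)=G$. For determined $K\in E^+$ we then have
\begin{align}\label{eqDet}
[\val(K)]=\{(G,H)\in\Delta^\I\mid K\in H\}
\end{align}
The set $\Delta^\I$ is closed under componentwise intersection, which we call the \emph{meet}.

For $C\in E$, the pair $d_C=(\val(C),\tp(C))$ is an individual, by (B1) and separation. For $f\in\val(C)$, the closed set $H$ given by (B3) likewise yields an individual $(\val(C)\setminus\{f\},H)$. By taking meets, we realise every subset of $\val(C)$. In particular, there is an individual $(\emptyset,H_0)$. In the strict case, every non-empty $\val(K)$ meets two classes, so $(G,H_0)$ is an individual whenever $G$ lies within one domain. Conditions 1 and 2 of Definition~\ref{defInt} thus hold.

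\smallskip\noindent\emph{The mappings $\kappa_r$.}
Within each class, let $\kappa_r(\{j\}\times X)=\{j\}\times h_r(X)$, where
$$
h_r(X)=\bigcap\{c(\exists r.D)\mid \exists r.D\in E,\ X\subseteq c(D)\}
$$
An empty intersection is $\Omega\cup\{*\}$. As an exception, we put $h_r(\emptyset)=\emptyset$ in the strict case. Extend $\kappa_r$ to consistent sets domain by domain, and let it send inconsistent sets to $\F$. This mapping is monotone and satisfies Conditions 1--3 of Definition~\ref{defRole}. Condition 4 is clear if no $D$ contributes to $h_r(X)$, and otherwise follows by applying (B6) to any $t\in X$. From (B5), and strictness in the strict case, we obtain for $\exists r.C\in E^+$:
\begin{align}\label{eqKappa}
\kappa_r(\val(C))\supseteq\val(\exists r.C),\quad\text{with equality if }\exists r.C\in E
\end{align}

\smallskip\noindent\emph{Names.}
A concept name $A$ holds at $(G,H)$ iff $A\in H$. An ordinary role $s$ leads from $(G,H)$ to $(G',H')$ iff $H$ contains each $\exists s.D\in\Sub$ with $D\in H'$. An intra-domain role $r$ does so iff $\kappa_r(G')\subseteq G$.

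If a role contains two pairs of individuals, it also contains the pair of their meets. For intra-domain roles this uses monotonicity. By induction, the extension of every concept of the language is closed under meets. As $\Delta^\I$ is finite, each non-empty concept $C$ thus has an instance $d$ with $\pi(d)=\varphi(C)$. Together with monotonicity, this gives $(\exists r.C)^\I=[\kappa_r(\varphi(C))]$. For empty $C$, both sides are empty. So every $r$ is interpreted as an intra-domain relation.

\begin{lemma}\label{lemTruth}
For each $K\in\Sub$ we have $K^\I=\{(G,H)\in\Delta^\I\mid K\in H\}$.
\end{lemma}
\begin{proof}
We use induction on $K$. The claim for $K$ implies that $K$ is empty if $K\notin E$. It also implies $\varphi(K)=\val(K)$ if $K\in E$, because of $d_K$.

Concept names are covered by definition, and $\top$, $\bot$ and conjunctions by closedness. Let $K=\exists s.C$ with $s$ ordinary. If $K\in H$, then $d_C$ is an $s$-successor of $(G,H)$, as $H$ is closed. The converse follows from the definition of $s^\I$.

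Let $K=N\bowtie N'$. If $K\notin E$, then $N$ and $N'$ are empty, and so is $K$. Otherwise $K^\I=[\val(K)]$ by (B2), and \eqref{eqDet} applies.

Let $K=\exists r.C$. If $C\notin E$, both sides are empty. Otherwise $K^\I=[\kappa_r(\val(C))]$. If $K\in E$, this equals $[\val(K)]$ by \eqref{eqKappa}, and \eqref{eqDet} applies. If $K\notin E$, it is contained in $[\val(K)]$, which is empty by \eqref{eqDet}.
\end{proof}

\noindent By Lemma~\ref{lemTruth} and closedness, all inclusions of $\T$ hold. Each natural name $A$ in $\T$ is empty or has extension $[\val(A)]$, so $A^\I=[\varphi(A)]$. The analogy assertions hold by the last condition on outlines, (B4) and Proposition~\ref{propContent}. Finally, $d_{C_0}$ is an instance of $C_0$ but not of $D_0$.

\subsection*{Proof of Theorem~\ref{thmDec}}
By Propositions~\ref{propComplete} and~\ref{propSound}, in each of the three cases subsumption fails iff a certificate exists. In cases (a) and (b) this holds for both semantics, which proves the last sentence of the theorem.

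\smallskip\noindent\emph{Upper bounds.}
There are $2^{O(n^2)}$ outlines and at most $n^n$ mappings $\lambda$. Fix an outline, and a mapping $\lambda$ that satisfies the equations in (B5). Conditions (B1)--(B3) and the equations between sets $c(K)$ in (B4) are tests on individual types. Each remaining condition demands, for a type $t\in\Omega$, that $\Omega$ contains some witness:
\begin{itemize}
\item In (B4), if $C_1\in t\cap E$ and $\lambda(C_1)\neq\lambda(C_2)$, we need a type containing $D_1$. We also need $D_1\in E$, $\lambda(D_1)=\lambda(C_1)$ and $\lambda(D_2)=\lambda(C_2)$, which is a further test. The same applies with the two pairs exchanged.
\item In (B5), if $t$ contains $\exists r.C$ but not $\exists r.D\in E$, we need a type that contains $C$ but not $D$.
\item In (B6), we need the type $t'$.
\item For strictness, if $\exists r.C\in t$, we need a type containing $C$.
\end{itemize}
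Start with all types that pass the tests, and repeatedly delete those that lack a witness. In exponential time, this yields the greatest $\Omega$ for which $(\lambda,\Omega)$ is a block, or a strict block. Enlarging $\Omega$ preserves separation. For each outline, it thus suffices to test separation for the set of all greatest strict blocks, and for the greatest block in which $\lambda$ is constantly $1$. This gives the upper bounds in (b) and (c).

In case (a), the conditions (B5), (B6) and strictness are vacuous. Given a certificate, keep one block and one type for each of the at most $n^2$ separation requirements, retaining at least one block. In each retained block, also keep one type from each non-empty $c(K)$, and delete all other types. This preserves (B1)--(B4). The resulting certificate has polynomial size. It can be guessed, together with the closed sets for (B3), and checked in polynomial time.

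\smallskip\noindent\emph{Lower bounds.}
Let $\theta(x,y^1,y^2)$ be a propositional formula in negation normal form, over three disjoint tuples of $l$ variables, and let $w_0\in\{0,1\}^l$. Call $W\subseteq\{0,1\}^l$ \emph{safe} if $w_0\in W$ and each $w\in W$ has $w_1,w_2\in W$ with $\theta(w,w_1,w_2)$.

Deciding whether a safe set exists is \textsc{ExpTime}-hard, since alternating polynomial space equals \textsc{ExpTime} \citep{CKS81}. Indeed, take an alternating machine with binary branching, and let $w_0$ encode its initial configuration. Let $\theta$ say that $w$ is a rejecting configuration and $w_1=w_2=w$, or that $w$ is existential with successors $w_1,w_2$, or that $w$ is universal and $w_1=w_2$ is one of its successors. A safe set exists iff the machine does not accept.

Take natural names $O,B,B'$, a natural name $A_\ell$ for each literal $\ell$, and intra-domain roles $r_1,r_2$. For a formula $\psi$ in negation normal form, let $N_\psi$ arise by replacing $\ell$, $\wedge$ and $\vee$ with $A_\ell$, $\bowtie$ and $\sqcap$. Let $\iota$ be the conjunction of literals expressing $x=w_0$. The query is $\top\sqsubseteq B$. The TBox contains the following, for all variables $p$, $i\leq l$ and $j=1,2$, where $\equiv$ stands for two inclusions:
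\begin{gather}
\top\sqsubseteq A_p\bowtie A_{\neg p}\qquad O\equiv A_p\sqcap A_{\neg p}\qquad N_\theta\sqsubseteq O\label{eqBool}\\
\top\sqsubseteq O\bowtie B\qquad \top\sqsubseteq B'\bowtie B\qquad N_\iota\sqcap B'\sqsubseteq B\label{eqGuard}\\
A_{x_i}\sqsubseteq\exists r_j.A_{y^j_i}\qquad A_{\neg x_i}\sqsubseteq\exists r_j.A_{\neg y^j_i}\label{eqSucc}
\end{gather}

Suppose there is a countermodel. Then $\varphi(B)\neq\emptyset$, and by \eqref{eqGuard} this set is disjoint from $\varphi(O)$ and from $\varphi(B')$. So $\varphi(O)\neq\F$, and $O$ is non-empty. We also have $\varphi(N_\iota)\neq\emptyset$, as otherwise $B'\sqsubseteq B$ would give $\varphi(B)\subseteq\varphi(B')$. By \eqref{eqBool}, $\varphi(O)$ is the disjoint union of $\varphi(A_p)$ and $\varphi(A_{\neg p})$, so each $f\in\varphi(O)$ defines a truth assignment. The set $\varphi(N_\psi)$ consists of those $f\in\varphi(O)$ whose assignment satisfies $\psi$. Hence all these assignments satisfy $\theta$, and one satisfies $\iota$.

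Let $W$ be the set of their $x$-parts. Fix $f\in\varphi(O)$ and $j$, and let $\psi$ be the conjunction of the literals over $y^j$ that are true for $f$. The set $\varphi(N_\psi)$ is consistent and contains $f$, so there is some $f'\in\kappa_{r_j}(\varphi(N_\psi))$. Let $\ell$ be a literal of $\psi$ and $\ell'$ the corresponding literal over $x$. By \eqref{eqSucc}, the model satisfies $A_{\ell'}\sqsubseteq\exists r_j.A_\ell\sqsubseteq\exists r_j.N_\psi$, so $f'\in\varphi(A_{\ell'})$. The $x$-part of $f'$ thus equals the $y^j$-part of $f$, and $W$ is safe.

Conversely, let $W$ be safe. Call the triples in $W^3$ that satisfy $\theta$ \emph{worlds}. We use one domain, whose features are the worlds and two more features $b,b'$. The consistent sets are the sets of worlds, $\{b\}$ and $\{b'\}$. These are also the individuals, with $\pi$ the identity. Interpret $O$, $A_\ell$, $B$ and $B'$ as $[G]$, where $G$ is respectively the set of all worlds, the set of worlds satisfying $\ell$, $\{b\}$ and $\{b'\}$.

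Let $g_j$ fix $b$ and $b'$, and send each world $(w,w_1,w_2)$ to a world with first component $w_j$. Put $\kappa_{r_j}(G)=g_j(G)$ for consistent $G$, and $\kappa_{r_j}(G)=\F$ otherwise. Let $r_j^\I=\{(G,G')\mid g_j(G')\subseteq G\}$. The remaining intra-domain roles are the identity, and all other names are empty. Every concept has an extension of the form $[G]$, and Definition~\ref{defRole} holds with monotone mappings. The inclusions \eqref{eqBool}--\eqref{eqSucc} hold by construction; in particular, $N_\iota\sqcap B'$ is empty because some world satisfies $\iota$. Since $\top\sqsubseteq B$ fails, this is a monotone countermodel. This proves the lower bounds in (b) and (c).

For (a), let $\theta$ be any formula in negation normal form, omit \eqref{eqSucc} and take $\iota=\theta$. The same arguments, with the satisfying assignments as worlds, show that there is a countermodel iff $\theta$ is satisfiable.

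\end{document}
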